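# Subexponential Mixing and Nearly Matching Lower Bounds for Bayesian CART with Continuous Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian CART, the single-tree building block of Bayesian Additive Regression Trees (BART), is fitted by a Markov chain with four moves: Grow, Prune, Change and Swap. Ronen et al. (2022) proved that its mixing time is exponential in the number of data points $n$ when only Grow and Prune are used and the features lie on a fixed grid. We determine how much of this bound survives when both simplifications are removed. If the grid is refined as $n$ grows, however slowly, the full sampler mixes in $\exp(o(n))$ steps for every fixed distribution with bounded responses, while the Grow/Prune sampler remains exponentially slow for every nonconstant signal. The term $o(n)$ cannot be replaced by any specific rate. The exponent is instead governed by the complexity of the regression function. With continuous features and a tree function with $k$ leaves, the worst-case log mixing time is of order $k$ up to logarithmic factors. If the prior split probability is a negative power of $n$, the worst-case mixing time is $n^{\Theta(k)}$. The lower bounds hold for every way of proposing the four moves, including data-adaptive ones.

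## 1 Introduction

Bayesian tree models combine the flexibility of decision trees with a posterior distribution that quantifies uncertainty. Bayesian CART (Chipman et al., 1998) places a prior on one tree, and BART (Chipman et al., 2010) on a sum of trees. Both posteriors are explored by Markov chains that edit trees locally, so their usefulness depends on how long these chains must run.

### 1.1 Prior Work on Bayesian CART Mixing

Ronen et al. (2022) studied *simplified BART*, the single-tree chain restricted to Grow and Prune, on a fixed grid. To alter its root split, this chain must pass through the tree with no splits. They deduced that its log mixing time is at least a constant times $n\operatorname{Var}f_0(x)$, where $f_0$ is the regression function. They proposed extending the bound to all four moves, and regarded the fixed grid as a mild assumption because continuous features can be discretized finely.

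Kim and Ročková (2023) considered one feature with dyadic splits and split probability $n^{-c}$, $c>5/2$. They proved slow mixing of the Grow/Prune chain for deep isolated signals, and polynomial mixing for connected signals or with an enlarged move set. Tan et al. (2024) worked on a fixed grid. They proved polynomial hitting time lower bounds for a modified ensemble sampler and an exponential one for a single tree without Change and Swap. They also gave upper bounds using more trees, larger moves or tempering. None of these results covers the full sampler with continuous features.

### 1.2 Simplified BART and Bayesian CART

The difference between the two samplers becomes decisive on a fine grid. Change can move the root threshold past a few observations at a time. Once the threshold reaches the edge of the data, the root separates almost nothing, and it can be exchanged cheaply for a split on another feature. The difficulty is to keep the rest of the tree fitted, and small, while this happens.

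**Table 1.** Bounds on $\log t_{mix}$ with continuous features. Section 3 gives the assumptions.

| Sampler | Regression function | Lower bound | Upper bound |
|---|---|---|---|
| Simplified BART | every fixed nonconstant $f_0$ | $\Omega(n)$ | |
| Bayesian CART | worst fixed $f_0$ | any prescribed $o(n)$, infinitely often | $o(n)$ |
| Bayesian CART | worst with $k$ leaves | $\Omega(k\log(n/k)+k\log\log k)$ | $O(k\log^2n)$ |
| Bayesian CART, sparse prior | worst with $k$ leaves | $\Omega(k\log n)$ | $O(k\log n)$ |

### 1.3 Our contributions

1. **A limit on exponential lower bounds:** The two simplifications of Ronen et al. cannot be removed together. With continuous features, no fixed distribution with bounded responses makes the full sampler exponentially slow. To our knowledge, this is the first subexponential mixing bound for the original single-tree sampler with several features.

2. **Lower bounds with all four moves:** We construct regression functions for which the upper bounds are nearly attained. The bottleneck comes from the prior: to reorder its top splits without losing its fit, the tree must temporarily duplicate a constant fraction of its rules.

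## 2 Preliminaries

### 2.1 The Bayesian model specification

**Data:** The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. with $x_i\in[0,1]^d$ and $d$ fixed. The function $f_0(x)=\mathbb E[y\mid x]$ is bounded, and $\varepsilon_i=y_i-f_0(x_i)$. The noise is *$\varsigma$-sub-Gaussian* if $\mathbb E[e^{\lambda\varepsilon}\mid x]\le e^{\lambda^2\varsigma^2/2}$ for all $\lambda$.

**Cut points:** Each feature has between $1$ and $n$ cut points, which may depend on the $x_i$ but not on the $y_i$. They divide the feature into *levels* and the cube into a grid. A *box* is a product of intervals of levels. A *slab* consists of the grid points with a given level of a given feature. Let

$$h=\text{the largest number of observations in a slab.}$$

For continuous features cut at their observed values, $h=1$. For uniform features cut at the multiples of $1/n$, $h=O(\log n)$ with high probability.

**Parameter space:** A rule $(j,t)$, with $t$ a cut point, sends $x$ left if $x_j\le t$. A tree is *admissible* if every leaf meets a set $G$ of grid points. A rule is *available* at a node if both resulting cells meet $G$. We allow two conventions.

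- In the *grid convention*, as in Ronen et al., $G$ is the whole grid.
- In the *data convention*, $G$ consists of the occupied grid points, so empty leaves are excluded as in Chipman et al. (1998).

We write $|T|$ for the number of leaves of $T$. We say that $T$ *carries* $f$ if $f$ is constant on each leaf.

**Prior and likelihood:** A node of depth $\delta$ with an available rule splits with probability $\alpha(1+\delta)^{-\beta}$, where $\beta>0$. Its feature, and then its threshold, are uniform among those available. Under the *default prior*, $\alpha\in(0,1)$ is fixed. Under the *sparse prior*, $\alpha=n^{-\gamma}$ for any fixed $\gamma>0$. Leaf values are independent $N(\bar\mu,\sigma^2)$. As in Ronen et al., the likelihood is Gaussian with a fixed variance $s^2=a\sigma^2$.

### 2.2 Sampling from the posterior

Let $\pi$ be the posterior on admissible trees. Bayesian CART is the Metropolis–Hastings chain $Q$ for $\pi$ that proposes the following moves with fixed positive probabilities.

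- **Grow** splits a leaf.
- **Prune** merges two sibling leaves.
- **Change** redraws the rule of an internal node.
- **Swap** exchanges the rules of a parent and a child, or of a parent and both children when the children have the same rule.

Nodes are chosen uniformly and rules as in the prior. Impossible or inadmissible proposals are rejected. In a Swap with both children, the four subtrees below may either stay in place or be rearranged to preserve the partition. Our results hold for both versions.

## 3 Mixing Time Bounds

**Notation:** Constants $C,c>0$ may depend on $d$, the hyperparameters, the move probabilities and the bounds assumed on the data, but not on $n$ or $k$. "With high probability" means with probability tending to one. We write $\|\cdot\|_2$ for the $L^2$ norm under the law of $x$, and $\|\cdot\|$ for the Euclidean norm over the observations.

Let $t_{mix}=\min\{t:\max_T\|Q^t(T,\cdot)-\pi\|_{TV}\le1/4\}$. We use two standard bounds (Levin et al., 2009, Theorems 7.3 and 12.3). If $Q(\mathcal S,\mathcal S^c)$ is the stationary probability of a transition out of a set $\mathcal S$, then

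$$t_{mix}\ge\frac{\min\{\pi(\mathcal S),\pi(\mathcal S^c)\}}{4Q(\mathcal S,\mathcal S^c)}.\tag{1}$$

If the chain is reversible with absolute spectral gap $\mathrm{gap}$, then

$$t_{mix}\le\lceil \mathrm{gap}^{-1}\log(4/\min_T\pi(T))\rceil.\tag{2}$$

**Theorem 1 (Subexponential mixing).** *Fix any distribution with $y$ bounded, and suppose $h/n\to0$ in probability. Under either prior and either convention, Bayesian CART satisfies $\log t_{mix}=o_P(n)$. Simplified BART satisfies*
$$\log t_{mix}\ge\frac{n}{2a\sigma^2}\operatorname{Var}f_0(x)-o_P(n).$$

Theorem 1 needs neither smoothness nor a correctly specified likelihood. The next theorem gives rates when the model does not understate the noise. This includes correctly specified Gaussian noise.

**Theorem 2 (Mixing time and approximation by trees).** *Suppose the noise is $s$-sub-Gaussian and $h=O(\log n)$ with high probability. Let $g$ be a nonrandom tree function with $k$ leaves, arbitrary real thresholds and $\|g\|_\infty\le\|f_0\|_\infty$. Under the grid convention, Bayesian CART satisfies, with high probability,*
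$$\log t_{mix}\le C\big(n\|f_0-g\|_2^2+k\log^2n\big).$$
*Under the sparse prior, if also $h=O(1)$ or $y$ is bounded, then $\log^2n$ can be replaced by $\log n$. Under the data convention, both bounds hold for $f_0=g$ with $k^2$ in place of $k$.*

For a Lipschitz $f_0$, for example, the first bound gives $\log t_{mix}\le Cn^{d/(d+2)}\log^2n$.

**Theorem 3 (Mixing time lower bound).** *Let $d\ge2$, let $x$ be uniform, let the cut points be $1/n,\dots,(n-1)/n$, and let the noise be $s$-sub-Gaussian. Use the grid convention and either prior. For $k=4(q+1)$, which may depend on $n$, put*
$$L=\tfrac32\log(n/k)+\beta\log\log k+\log(1/\alpha).$$
*There are constants $q_0$ and $c$ such that, if $q\ge q_0$ and $kL\le cn$, some $\{0,1\}$-valued tree function $f_0$ with $k$ leaves gives*
$$t_{mix}\ge\exp(kL/30)$$
*with high probability. This holds for every chain with stationary law $\pi$ whose transitions are Grow, Prune, Change or Swap moves.*

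Under the sparse prior with bounded responses, Theorems 2 and 3 give $t_{mix}=n^{\Theta(k)}$ for this example. Under the default prior, taking $k\asymp n/\log\log n$ gives $t_{mix}\ge e^{cn}$, with $f_0$ depending on $n$. Combining such examples shows that Theorem 1 is best possible.

**Corollary 4 (No universal rate).** *Use the design, cut points and convention of Theorem 3, the default prior, and $y=f_0(x)$. For every sequence $\eta_n\to0$ there is a fixed $\{0,1\}$-valued $f_0$ such that $\mathbb P(t_{mix}\ge e^{\eta_nn})\to1$ along a subsequence.*

### 3.1 Upper bounds

For a box $B$ that meets $G$ and a depth $\delta\le dn$, let $p_{B,\delta}$ be the prior of a subtree rooted there. Define

$$\ell_B(f)=\exp\Big(\frac1{2s^2}\sum_{x_i\in B}\big[\varepsilon_i^2-(y_i-f(x_i))^2\big]\Big).$$

Let $w_{B,\delta}(T)$ be $p_{B,\delta}(T)$ times the average of $\ell_B$ over the prior on leaf values. Put $Z_{B,\delta}=\sum_Tw_{B,\delta}(T)$ and $\pi_{B,\delta}=w_{B,\delta}/Z_{B,\delta}$. We omit subscripts at the root. Under $\pi$, given the top part of a tree, the subtrees below it are independent with laws $\pi_{B,\delta}$.

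The Gaussian integral for a leaf $v$ with $n_v$ observations equals

$$(1+n_v/a)^{-1/2}\max_\theta\exp\Big(-\frac{\sum_{x_i\in v}(y_i-\theta)^2}{2s^2}-\frac{(\theta-\bar\mu)^2}{2\sigma^2}\Big).$$

Hence, whenever $T$ carries $g$,

$$\ell_B(g)\,e^{-C|T|(1+\|g\|_\infty^2)}\prod_{v}(1+n_v/a)^{-1/2}\le\frac{w_{B,\delta}(T)}{p_{B,\delta}(T)}\le\max_{f\text{ carried by }T}\ell_B(f).\tag{3}$$

Also $n^{-C|T|}\le p_{B,\delta}(T)\le1$.

Put $Y=1+\max_i|y_i|$. Let $\kappa(b)=b$ under the grid convention and $\kappa(b)=b^2$ under the data convention. The first two lemmas hold for every dataset. All lemmas are proved in the appendix.

**Lemma 5 (Reconfiguration).** *Any two admissible trees $U,U'$ on $B$ with at most $b$ leaves are joined by a path of Grow, Prune and Change moves on which every tree $H$ satisfies $|H|\le3\kappa(b)$ and*
$$\pi_{B,\delta}(H)\ge\pi_{B,\delta}(U)\,\pi_{B,\delta}(U')\,e^{-C\kappa(b)(\log n+hY^2)}.$$

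A worst-case initial tree may be very large, so we rebuild it from the bottom up. The cost depends on how much posterior mass small subtrees have. A *family* is a collection of at most $d\log_2(n+1)+2$ pairs $(B,\delta)$ with disjoint boxes. Let

$$\Lambda_k=\max_{\text{families}}\ \sum_{(B,\delta)}-\log\pi_{B,\delta}(|T|\le k).$$

**Lemma 6 (Mixing time and small subtrees).** *For every $k$, Bayesian CART satisfies*
$$\log t_{mix}\le2\Lambda_k+C\kappa(k)(\log n+hY^2).$$

**Lemma 7 (Posterior mass of small subtrees).** *Let $g$ be a tree function on the grid with at most $k$ leaves and $\|g\|_\infty\le\|f_0\|_\infty$, chosen without using the responses. Put $R=\|f_0-g\|^2$. With high probability:*

*(a) If the noise is $s$-sub-Gaussian, then $\Lambda_k\le C(R+k\log^2n)$.*

*(b) If in addition the prior is sparse, then $\Lambda_K\le C\log n$ for $K=\lceil C(k+R/\log n)\rceil$.*

*(c) If $y$ is bounded and $k$ is fixed, then $\Lambda_k\le CR+o(n)$.*

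**Proof of Theorem 2.** Round each threshold of $g$ to a neighboring cut point. This changes $g$ on at most $kh$ observations. By the Chernoff bound, the rounded function satisfies, with high probability,

$$R\le C\big(n\|f_0-g\|_2^2+\log n+kh\big).\tag{4}$$

Also $Y^2\le C\log n$ with high probability. Lemmas 6 and 7(a) give the first bound. Under the additional assumptions, $hY^2\le C\log n$, and we apply Lemma 6 with the $K$ of Lemma 7(b). If $f_0=g$, then $K\le Ck$, so the same steps give the claims for the data convention. ∎

**Proof of Theorem 1.** Fix $\eta>0$. Tree functions are dense in $L^2$ of any Borel probability measure on the cube. Hence some $g$, with a fixed number $k$ of leaves and $\|g\|_\infty\le\|f_0\|_\infty$, has $\|f_0-g\|_2^2\le\eta$. After rounding, (4) gives $R\le C\eta n+o_P(n)$. Lemmas 6 and 7(c) give $\log t_{mix}\le C\eta n+o_P(n)$, and $\eta$ is arbitrary.

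For simplified BART we use the bottleneck of Ronen et al. Take two different available root rules. Below each, build a tree with at most $2k$ leaves carrying a function that agrees with $g$ on the data. By (3) and the sub-Gaussian tail bound, both trees have $\log w\ge-C\eta n-o_P(n)$. By (3) and the law of large numbers, the tree $T_0$ with no splits has
$$\log w(T_0)\le-\frac{n}{2s^2}\operatorname{Var}f_0(x)+o_P(n).$$
Let $\mathcal S$ be the set of trees with the first root rule. Every transition out of $\mathcal S$ ends at $T_0$, so $Q(\mathcal S,\mathcal S^c)\le\pi(T_0)$. Apply (1) and let $\eta\to0$. ∎

### 3.2 Lower bounds

Put $\rho=1/(3k)$. Divide the cube into four *columns* $\{(i-1)/4<x_1\le i/4\}$, each containing $q$ parallel *walls*.

- In column 2, the walls are $\{x_1=1/4+3\rho l\}$ for $l=1,\dots,q$.
- The $3q$ heights $1/4+2\rho l$, $l=1,\dots,3q$, are divided equally among columns 1, 3 and 4. A height $z$ gives the wall $\{x_2=z\}$ within its column.

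In each column, let $f_0$ alternate between $0$ and $1$ across the walls. This is a tree function with $k$ leaves. For each feature, the open intervals of radius $\rho$ around the wall positions are disjoint.

Column 2 obstructs central splits on every feature other than the first. The other columns confine a central split on the first feature to one of two separated ranges. To make this precise, set

$$N=\frac nk,\qquad\Delta=\frac{C_1(L+\log^2N)}N,\qquad\xi=C_2\Delta,\qquad\omega=\xi\rho.$$

The large constants $C_1,C_2$ are chosen in the appendix. As $n\to\infty$, both $L$ and $N\ge L/c$ tend to infinity. Taking $c$ small and $n$ large, we therefore have

$$\xi\le1/9,\qquad\omega\ge1/n,\qquad\log(1/\xi)=\log N-o(L).$$

We also take $q_0\ge100$, so that $k\le4.04q$.

Let $D(f)=\int\min\{(f-f_0)^2,1\}\,dx$. A node is *pinned* to a wall if it splits the feature normal to the wall, at a threshold within $\omega$ of the wall's position. A tree is *light* if it carries some $f$ with $D(f)\le\Delta$, and fewer than $q/2$ walls have two or more pinned nodes. The *principal node* of a tree is the deepest node whose cell contains the *core* $[1/8,7/8]^d$.

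**Lemma 8 (Two types of light trees).** *The principal node of a light tree has a rule $(1,t)$ with either $t\in[7/32,17/32]$ (type I) or $t\in[23/32,25/32]$ (type II). No move joins light trees of different types.*

**Lemma 9 (Weight of the bottleneck).** *With high probability, each type contains a tree with $w(T)\ge e^{-4.1qL}$, and*
$$\sum_{T\text{ not light}}w(T)\le e^{-4.25qL}.$$

**Proof of Theorem 3.** Let $\mathcal S$ be the set of light trees of type I. By Lemma 8 and stationarity, $Q(\mathcal S,\mathcal S^c)\le\pi(\text{not light})$. Lemma 9 and (1) give $t_{mix}\ge e^{0.15qL}/4\ge e^{kL/30}$ for large $n$. ∎

**Proof of Corollary 4.** Place the construction inside a fixed cube $B$, let $f_0$ be a fixed $\{0,1\}$-valued tree function outside $B$, and take $k\asymp n/\log\log n$. The proofs of Lemmas 8 and 9 apply after rescaling lengths, with constants depending on $B$. The only addition concerns the two trees in Lemma 9, which must first isolate $B$ and fit $f_0$ outside it. This takes $O(1)$ further nodes. They are pinned to $O(1)$ walls and change the bound on $\log w$ by $O(k+\log n)=o(kL)$. Hence $t_{mix}\ge e^{c(B)n}$ with high probability.

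Now choose disjoint cubes $B_i$ and sample sizes $n_i$ inductively, starting from $f_0=0$. Given the patterns in the earlier cubes, and given $B_i$, take $n_i>n_{i-1}$ so large that $\eta_{n_i}\le c(B_i)$ and the bound fails with probability at most $1/i$. Place the corresponding pattern in $B_i$. Require all later cubes to have total volume at most $1/(in_i)$. At sample size $n_i$, with probability at least $1-1/i$, these cubes contain no observations and do not affect the chain. ∎

## 4 Discussion

With continuous features, the log mixing time of simplified BART is at least of the order of the total signal in the data. That of the full sampler is bounded by the cost of approximating the signal with a tree, and Theorem 3 shows that this cost can be unavoidable. Since Theorem 3 does not involve proposal probabilities, the data-adaptive proposals suggested by Ronen et al. cannot remove its bottleneck without new moves.

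The upper bounds are asymptotic and do not say that the sampler is fast in practice. The lower bounds, like that of Ronen et al., concern tree structures and a worst-case initial tree.

**Future Directions:** Under the default prior, logarithmic factors separate our bounds on $\log t_{mix}$. For a fixed tree function we prove $t_{mix}\le n^{O(\log n)}$, and we do not know whether a polynomial bound holds. Lower bounds under the data convention, a random noise variance, and sums of trees are not covered here.

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Chipman, H., George, E. and McCulloch, R. (1998). Bayesian CART model search. *Journal of the American Statistical Association* 93, 935–948.

Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4, 266–298.

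Ghosal, S., Ghosh, J. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM Journal on Computing* 18, 1149–1178.

Kim, J. and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Levin, D., Peres, Y. and Wilmer, E. (2009). *Markov Chains and Mixing Times*. American Mathematical Society.

Pratola, M. (2016). Efficient Metropolis–Hastings proposal mechanisms for Bayesian regression tree models. *Bayesian Analysis* 11, 885–911.

Ročková, V. and Saha, E. (2019). On theory for BART. *AISTATS*, PMLR 89, 2839–2848.

Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J. and Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.

Sethi, R. and Ullman, J. (1970). The generation of optimal code for arithmetic expressions. *Journal of the ACM* 17, 715–728.

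Tan, Y. S., Ronen, O., Saarinen, T. and Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: an asymptotic analysis. arXiv:2406.19958.

## A Appendix

### A.1 Standard estimates

**Prior mass of large trees.** A tree shape has prior probability at most $\prod\alpha(1+\delta_v)^{-\beta}$, where the product runs over its internal nodes. The $l$th internal node in breadth-first order has $1+\delta_v\ge\log_2(l+1)$. Moreover, $\prod_{l\le i}\log_2(l+1)\ge(c\log(i+1))^i$, and there are at most $4^i$ shapes with $i$ splits. Thus, uniformly in $(B,\delta)$,

$$p_{B,\delta}(i\text{ splits})\le\sum_{\text{shapes}}\prod_v\alpha(1+\delta_v)^{-\beta}\le\Big(\frac{C\alpha}{\log^\beta(i+1)}\Big)^i.\tag{5}$$

In particular, all exponential moments of $|T|$ are bounded uniformly in $n$, $B$ and $\delta$. Related tail bounds appear in Ročková and Saha (2019).

**Counting partitions.** The partition that a tree induces on a finite point set is determined by its shape, its split features and its leaf counts. So trees with at most $K\le n$ leaves induce at most

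$$\exp(CK\log(en/K))\tag{6}$$

partitions of any $2n$ points. The same holds for forests on given disjoint boxes with at most $K$ leaves in total.

**Noise.** Condition on the features, and let $u=f-f_0$ on a given set of observations, with $u=0$ elsewhere. The corresponding likelihood ratio satisfies $\log\ell(f)=(2\langle\varepsilon,u\rangle-\|u\|^2)/(2s^2)$. For fixed $f$ and $\varsigma$-sub-Gaussian noise,

$$\mathbb P\big(\log\ell(f)<-C\|u\|^2-z\big)\le e^{-z},\qquad\text{and}\qquad\mathbb E\,\ell(f)\le1\ \text{ if }\varsigma\le s.\tag{7}$$

If $P$ is a fixed orthogonal projection, then for all $u$ in its range,

$$\log\ell(f)\le\frac{\|P\varepsilon\|^2-\|u\|^2/4}{s^2},\qquad\text{and}\qquad\mathbb E\,e^{\|P\varepsilon\|^2/(4\varsigma^2)}\le2^{\operatorname{rank}(P)/2}.\tag{8}$$

The first inequality follows from $2\langle\varepsilon,u\rangle\le2\|P\varepsilon\|^2+\|u\|^2/2$. For the second, write the exponential as $\mathbb E_\zeta\exp(\langle P\zeta,\varepsilon\rangle/(\sqrt2\varsigma))$ with $\zeta$ standard Gaussian, and integrate over $\varepsilon$ first. Our use of (7) follows the prior mass method of Ghosal et al. (2000).

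### A.2 Proof details for Section 3.1

#### A.2.1 Proof of Lemma 5 (Reconfiguration)

Call a tree *admissible for* a nonempty set $S$ of grid points if every leaf meets $S$. Define $T|S$ by discarding the leaves of $T$ that miss $S$ and suppressing nodes left with one child. A similar cutting operation appears in the rotation move of Pratola (2016).

The tree $T|S$ is admissible for $S$ and partitions $S$ as $T$ does. Each of its leaves contains the corresponding leaf of $T$, and $(T|S)|S'=T|S'$ for nonempty $S'\subset S$.

An *$S$-path* is a sequence of Grow, Prune and Change moves through trees admissible for $S$. Such paths can be reversed, and can be run inside a subtree. A tree $H$ *follows $T$ up to $z$ slabs* if, after at most $z$ slabs are removed from $S$, points sharing a leaf of $H$ also share a leaf of $T$. The removed slabs may vary along a path.

We prove the following two statements by induction on $b$. In both, $V$ has $b$ leaves and is admissible for $S$.

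**Restoration.** If $\emptyset\ne S'\subset S$ and $S\setminus S'$ lies in a slab, there is an $S$-path from $V|S'$ to $V$. Its trees have at most $b+\kappa(b-1)$ leaves and follow $V$ up to $2b-1$ slabs.

**Insertion.** Suppose a nonempty set $A$ lies in a slab and a rule $r$ separates $A$ from $S$. There is an $(S\cup A)$-path from $V$ to the tree with root $r$, a leaf on the side of $A$, and $V$ on the other side. Its trees have at most $b+\kappa(b)$ leaves and follow $V$ up to $2b$ slabs.

Here $\kappa(b)=b^2$ in general, and $\kappa(b)=b$ if the set on which the path runs is a box. For $b=1$, Restoration needs no move and Insertion is one Grow.

*Step 1: Restoration from smaller Insertions.* Write $V=(r;V_1,V_2)$, where $r$ splits $S$ into $S_1$ and $S_2$. If both parts meet $S'$, then $V|S'$ has root $r$, and we treat its two subtrees in turn.

Otherwise, say $S_1$ misses $S'$. Then $S_1$ lies in a slab and $V|S'=V_2|S'$. Apply Insertion to this smaller tree, which is admissible for $S_2$, with $A=S_1$. Grow $V_1$ from the new leaf, and continue in the other subtree.

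The resulting path consists of Grow moves and Insertions on trees with at most $b-1$ leaves. Between Insertions, the current tree has at most $b$ leaves and partitions $S'$ as $V$ does. Both bounds follow. If $S$ is a box, every Insertion also runs on a box.

*Step 2: Sliding a root.* Fix a feature $j$ and write $S_{\le t}=S\cap\{x_j\le t\}$ and $S_{>t}=S\setminus S_{\le t}$. When both sets are nonempty, put

$$[U',U]_t=\big((j,t);\ U'|S_{\le t},\ U|S_{>t}\big).$$

Let $t^-$ be the preceding cut point, with $S_{\le t^-}\ne\emptyset$. To pass from $[U',U]_t$ to $[U',U]_{t^-}$:

1. Run Restoration backwards in the left subtree, reaching $U'|S_{\le t^-}$.
2. Change the root threshold to $t^-$.
3. Run Restoration in the right subtree, reaching $U|S_{>t^-}$.

The Change is admissible because neither subtree needs the slab between $t^-$ and $t$ at that moment.

*Step 3: Insertion from Restoration.* By symmetry, assume that $r$ sends $A$ left. Work on $S^+=S\cup A$. If $(j,t)$ is the root of $V$, then $V=[V,V]_t$. Slide the root down until its left side is $A'$, the part of $S^+$ in its lowest level of feature $j$. Prune the left subtree to a leaf. The right subtree is now $V'=V|(S^+\setminus A')$.

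Change the root to $r$. This is admissible because each leaf of $V'$ contains a leaf of $V$, and so meets $S$. Let $S'$ be the part of $S$ covered by the leaves of $V$ that survive in $V'$. Then $V'=V|S'$ and $S\setminus S'\subset A'$. Restoration in the right subtree completes the path.

Every tree on this path follows $V$ up to $1+(2b-1)$ slabs. In the last Restoration there are at most $1+b+\kappa(b-1)\le b+\kappa(b)$ leaves. During the slides there are at most $2b+(b-1)^2\le b+b^2$ leaves.

If $S^+$ is a box, the bound for the slides improves to $2b$. Consider an Insertion called while sliding from $t$ to $t^-$. It occurs at a node whose cell is a box with exactly one side inside the moving slab. The node's rule must therefore be $(j,t^-)$ in the left subtree, or $(j,t)$ in the right subtree. The tree $W$ passed to Insertion lies beyond this rule, away from the root threshold. So none of its leaves is duplicated on the other side of the root. There are at most $2b-|W|$ leaves before the call, and by induction the call adds at most $|W|$. This completes the induction.

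*Step 4: The path.* Let $S=G\cap B$. If $S$ is a single point, there is nothing to prove. Otherwise choose a feature that is not constant on $S$, and let $A^-$ and $A^+$ be the parts of $S$ in its lowest and highest levels.

Run Restoration backwards from $U$ to $U|(S\setminus A^-)$. Insert a root separating $A^-$, and grow $U'|A^-$ on that side. The tree now has the form $[U',U]_t$. Slide the root up until its right side is $A^+$. The mirror image of the opening steps, reversed, leads to $U'$.

Every tree $H$ on this path has at most $2b+\kappa(b)\le3\kappa(b)$ leaves. Up to $2b+1$ slabs, it follows a tree $T_*$ equal to $U$, $U'$ or some $[U',U]_t$.

*Step 5: Weights.* We use a complementary state, as in Jerrum and Sinclair (1989). Let $T^*$ be $U'$, $U$ or $[U,U']_t$, respectively. Write $\mathrm{RSS}$ for the least squares residual sum of squares in $B$. Splitting a leaf cannot increase it, so
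$$\mathrm{RSS}(T_*)+\mathrm{RSS}(T^*)\le\mathrm{RSS}(U)+\mathrm{RSS}(U').$$
The tree $H$ carries a function bounded by $Y$ that agrees with the fit of $T_*$ on the observations outside the removed slabs. Hence
$$\mathrm{RSS}(H)\le\mathrm{RSS}(T_*)+4(2b+1)hY^2.$$
By (3) and the bounds on the prior,
$$w_{B,\delta}(H)\,w_{B,\delta}(T^*)\ge w_{B,\delta}(U)\,w_{B,\delta}(U')\,e^{-C\kappa(b)(\log n+hY^2)}.$$
Divide by $Z_{B,\delta}^2$ and use $\pi_{B,\delta}(T^*)\le1$. ∎

#### A.2.2 Proof of Lemma 6 (Mixing time and small subtrees)

*Step 1: Rebuilding a random tree.* For a node $v$, let $\pi_v$ be the posterior for its cell and depth, and let $\nu_v=\pi_v(\cdot\mid|T|\le k)$.

Draw $T\sim\pi$ and visit its nodes in post-order. Always treat first the child whose cell has more grid points, breaking ties to the left. This order is analogous to that of Sethi and Ullman (1970). On visiting $v$, replace the current subtree there by a fresh draw from $\nu_v$.

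The final tree $T'$ is independent of $T$, so for every function $\phi$,
$$\operatorname{Var}_\pi\phi\le\mathbb E(\phi(T)-\phi(T'))^2.$$
There are at most $n^C$ visits. Each replaces $\Gamma[U]$ by $\Gamma[U']$, where $\Gamma$ is a tree with a marked leaf $v$, the brackets denote substitution at $v$, and $|U|,|U'|\le2k$.

*Step 2: The law of a visit.* Condition on the route from the root to $v$, including its rules, and on the rule at $v$ or its absence. The subtrees hanging off this route, and those at the children of $v$, are independent. The subtree at $u$ has law $\nu_u$ if $u$ has been visited, and $\pi_u$ otherwise. The conditioning determines which case applies.

Whenever the route passes an already visited sibling, the number of grid points in its cell at least halves. The visited subtrees therefore form a family. Since $\nu_u\le\pi_u/\pi_u(|T|\le k)$, the visit $(\Gamma,U,U')$ occurs with probability at most
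$$e^{2\Lambda_k}\,\pi(\Gamma[U])\,\pi_v(U').$$

*Step 3: The spectral gap.* Join $U$ to $U'$ by Lemma 5 and erase loops. The path has length at most $n^{C\kappa(k)}$, since this bounds the number of trees of the permitted size. For fixed $\Gamma$, $\pi(\Gamma[H])$ is proportional to $\pi_v(H)$. So every $H$ on the path satisfies
$$\pi(\Gamma[U])\,\pi_v(U')\le e^{C\kappa(k)(\log n+hY^2)}\,\pi(\Gamma[H]).$$

A given move is used by at most $n^{Ck}$ triples $(\Gamma,U,U')$. Applying Cauchy–Schwarz over visits and then along paths gives
$$\operatorname{Var}_\pi\phi\le e^{2\Lambda_k+C\kappa(k)(\log n+hY^2)}\sum_{H\sim H'}\min\{\pi(H),\pi(H')\}\,(\phi(H)-\phi(H'))^2.$$
Here $H\sim H'$ ranges over Grow, Prune and Change moves between whole trees.

Each such move and its reverse are proposed with probability at least $n^{-C}$. Hence $\pi(H)Q(H,H')\ge n^{-C}\min\{\pi(H),\pi(H')\}$, and the display bounds the spectral gap from below.

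Every holding probability is at least $n^{-C}$, because Change can redraw the current rule and Prune is rejected at $T_0$. Thus all eigenvalues are at least $-1+n^{-C}$. Finally, (3) gives $\log(1/\min\pi)\le n^CY^2$. Apply (2). ∎

#### A.2.3 Proof of Lemma 7 (Posterior mass of small subtrees)

Condition on the features. There are at most $n^C$ pairs $(B,\delta)$ and at most $e^{C\log^2n}$ families. Let $T_B$ be the restriction to $G\cap B$ of a tree with at most $k$ leaves that carries $g$. By (3), (7) and a union bound, with high probability all pairs and all families satisfy

$$\log w_{B,\delta}(T_B)\ge-C(R+k\log n),\qquad\sum_{(B,\delta)}\log w_{B,\delta}(T_B)\ge-C(R+k\log^2n).\tag{9}$$

The term $R$ appears only once in the sum because the boxes are disjoint. Note also that $\pi_{B,\delta}(|T|\le k)\ge w_{B,\delta}(T_B)/Z_{B,\delta}$.

*(a)* By (7), $\mathbb E\prod Z_{B,\delta}\le1$ for each family. Markov's inequality and a union bound give $\sum\log Z_{B,\delta}\le C\log^2n$ for all families. Combine this with (9).

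*(b)* By (5) and (7), $\mathbb E\sum_{|T|>K}w_{B,\delta}(T)\le n^{-\gamma K/2}$ for large $n$. With high probability, this sum is at most $n^{C-\gamma K/2}$ for every pair. By (9) and the choice of $K$, that is at most $w_{B,\delta}(T_B)$. Hence $\pi_{B,\delta}(|T|\le K)\ge1/2$ for every pair, and $\Lambda_K\le C\log n$.

*(c)* By (9), it suffices to show that $\sum\log Z_{B,\delta}\le o_P(n)$ uniformly over families. The product $\prod Z_{B,\delta}$ is the prior average of a likelihood ratio over forests. Since the noise is bounded, this ratio never exceeds $e^{C_0n}$ for some constant $C_0$.

Fix $\eta\in(0,1)$. By (5), applied to the exponential moment of order $C_0/\eta$ for each of the $O(\log n)$ trees, forests with more than $\eta n$ leaves contribute at most $n^{C(\eta)}$.

For the remaining forests, apply (8), with $P$ projecting onto the span of the leaf indicators and of $f_0$ restricted to the union of the boxes. By (6) and a union bound, with high probability all their log likelihood ratios are at most $Cn\eta\log(e/\eta)+C\log^2n$. Let $\eta\to0$. ∎

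### A.3 Proof details for Section 3.2

A *patch* of a wall $J$ is an axis-parallel $(d-1)$-dimensional cube of side $1/32$ in $J$. Let $z\le\rho$ and $\eta\le1/3$. Say that $f$ *resolves $J$ at scale $(z,\eta)$* if every patch contains a point with the following property: on each side of $J$, the normal line through it has a point at distance less than $z$ where $|f-f_0|\le\eta$.

If $J$ is not resolved, then $|f-f_0|>\eta$ on a set of volume at least $32^{1-d}z$ within normal distance $z$ of $J$. These regions are disjoint for different walls. So at most $32^{d-1}D(f)/(z\eta^2)$ walls are unresolved. Choosing $C_2$ large gives

$$D(f)\le\Delta\ \Longrightarrow\ \text{at most }q/100\text{ walls are unresolved at each of the scales }(\omega,\tfrac13)\text{ and }(\rho,\sqrt\xi).\tag{10}$$

Suppose $T$ carries $f$. The two points on opposite sides of a resolved wall have different values of $f$, so they lie in different leaves. The lowest common ancestor of these leaves splits the normal feature at distance less than $z$ from the wall. By convexity, its cell meets the patch.

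#### A.3.1 Proof of Lemma 8 (Two types of light trees)

*Step 1: The principal rule.* Let $T$ be light, and fix a function it carries with $D(f)\le\Delta$. Call a wall $J$ *simple* if it is resolved at scale $(\omega,1/3)$ and has exactly one pinned node, denoted $v(J)$. By (10), each column has at least $0.49q$ simple walls. For a simple wall, the cell of $v(J)$ meets every patch of $J$.

This cell meets the core, and the rule of $v(J)$ cuts the core. Therefore $v(J)$ is the principal node or a descendant of it. In particular, the principal node has a rule $(j,t)$, with $t\in[1/8,7/8]$.

If the normal feature of $J$ is not $j$, then $v(J)$ lies on one side of this rule, so $J$ cannot have patches on both sides. A simple wall in column 2 forces $j=1$. Simple walls in columns 1, 3 and 4 exclude the values of $t$ inside those columns at distance more than $1/32$ from both ends. This leaves the two stated ranges.

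*Step 2: Moves that edit rules in place.* Let $T$ and $T'$ be adjacent light trees. Identify each node with its position, that is, its sequence of left and right turns from the root. Except for a partition-preserving Swap with both children, a move alters the rules at no more than three positions. Each rule is pinned to at most one wall, so at most six walls are affected.

We can therefore choose unaffected walls $J_1,J_3,J_4$, in columns 1, 3 and 4, that are simple in $T$ and resolved in $T'$. They are then simple in both trees, with $v(J_1),v(J_3),v(J_4)$ at the same positions.

In a tree of type I, the lowest common ancestor of these three positions separates $v(J_1)$ from the other two. In a tree of type II, it separates $v(J_4)$ from the other two. Hence the types agree.

*Step 3: The remaining Swap.* Suppose a partition-preserving Swap at $v$ exchanges a rule $r$ with the common rule $r'$ of its children. These rules use different features, since $r'$ is available on both sides of $r$. The four subtrees below keep their cells.

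If the cell of $v$ does not contain the core, or if neither rule cuts the core, the principal rule is unchanged. Otherwise the principal rule of each tree is $r$ or $r'$. Both principal rules use feature 1 by Step 1, so they coincide. ∎

#### A.3.2 Proof of Lemma 9 (Weight of the bottleneck)

Put $L_0=\beta\log\log k+\log(1/\alpha)$, so that $L=\frac32\log N+L_0$.

*Step 1: A tree of each type.* Separate the columns by three splits, with the root at $x_1=1/2$ for type I and at $x_1=3/4$ for type II. Within each column, split recursively at a median wall. Round all thresholds to cut points.

Both trees carry a $\{0,1\}$-valued function $g$ that differs from $f_0$ on volume at most $k/n\le\Delta$. Each wall has exactly one pinned node, so both trees are light. Also $\mathbb E|\log\ell(g)|\le Ck$, so $\log\ell(g)\ge-k\sqrt L$ with high probability.

The trees have depth $O(\log k)$. Their splitting, stopping and feature probabilities therefore cost at most $kL_0+Ck$ in $-\log p(T)$.

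At depth $i\le\log_2q$ within a column, there are at most $2^i$ splits. All but two have at most $Cn2^{-i}$ available thresholds, and every split has at most $n$. Since $\sum_i2^i\log(Ck2^{-i})=O(k)$ and $\log^2k=O(k)$, the thresholds cost at most $k\log N+Ck$.

By concavity, the product in (3) costs at most $\frac k2\log(1+N/a)$. Altogether,
$$\log w(T)\ge-(1+o(1))kL\ge-4.1qL.$$

*Step 2: Large trees.* Let $K=\lceil4k\log N\rceil$, which is at most $n$ for large $n$. If $q_0$ is large, (5) gives
$$p(|T|>K)\le2e^{-K(L_0+1)/2}\le2e^{-4kL/3}.$$
By (7) and Markov's inequality, these trees have total weight at most $e^{-5qL}$ with high probability.

*Step 3: Poor fits.* We use the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1). It implies the following. If a class of sets has at most $M$ traces on any $2n$ points, then with probability at least $1-\eta$, every set $A$ in the class satisfies
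$$n\,\mathbb P(x\in A)\le2\,\#\{i:x_i\in A\}+4\log(4M/\eta).$$

Apply this with $\eta=e^{-K}$ to the sets $\{(f-f_0)^2>z\}$, where $f$ is a tree function with at most $K$ leaves. Each such set is a union of intersections of leaves with $\{f_0=0\}$ or $\{f_0=1\}$. So (6) gives $\log M\le Ck\log^2N$. Integrating over $z\in(0,1)$ yields, for all these $f$,
$$nD(f)\le2\|f-f_0\|^2+Ck\log^2N.$$

Next use (8), projecting onto the span of $f_0$ and the leaf indicators, and take a union bound using (6). With high probability, all these $f$ satisfy
$$\log\ell(f)\le-\frac{nD(f)}{8s^2}+Ck\log^2N.$$
If $C_1$ is large, this is at most $-5qL$ whenever $D(f)>\Delta$. Such functions therefore contribute total weight at most $e^{-5qL}$.

*Step 4: The prior cost of pinned nodes.* A narrow cell makes an accurate threshold likely, so we must also charge for the splits that made the cell narrow.

Generate a tree from the prior in breadth-first order. For each wall $J$, record the distances from its position to all thresholds drawn so far on its normal feature, clipped to $[\omega,\rho]$. Let $d_1(J)\le d_2(J)$ be the two smallest, with missing values set to $\rho$. Define

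$$\Phi=\prod_J\Big(\frac{\rho^2}{d_1(J)\,d_2(J)}\Big)^{0.99}.$$

Initially $\Phi=1$. We claim that each new rule multiplies $\Phi$ by a factor with conditional expectation at most $C$.

Fix the rule's feature, and let $(t_0,t_1)$ be the cell's range in that feature. The threshold $t$ is uniform on at least $n(t_1-t_0)/2$ cut points. It affects at most one wall $J$, say at position $z_J$, and the factor is
$$\max\Big\{1,\ \frac{d_2(J)}{\max(|t-z_J|,\omega)}\Big\}^{0.99}.$$

Call $J$ *critical* if some candidate $t$ has $\max(|t-z_J|,\omega)<d_2(J)/2$. All other candidates give a factor of at most 2.

If $J$ is critical, one of $t_0,t_1$ is at distance at least $d_2(J)$ from $z_J$. Otherwise both would be earlier thresholds with clipped distance below $d_2(J)$, which is impossible. Thus $(t_0,t_1)$ contains a subinterval of $(z_J-\rho,z_J+\rho)$ of length $d_2(J)/2$. These subintervals are disjoint, so
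$$\sum_{J\text{ critical}}d_2(J)\le2(t_1-t_0).$$

Since $\omega\ge1/n$ and $0.99<1$, the factors of the candidates within $d_2(J)/2$ of $z_J$ sum to at most $Cn\,d_2(J)$. Summing over critical walls and dividing by the number of candidates proves the claim.

Apply the claim successively to each shape and use (5). This gives

$$\mathbb E_p[\Phi;\ T\text{ has }i\text{ splits}]\le\Big(\frac{C\alpha}{\log^\beta(i+1)}\Big)^i.\tag{11}$$

*Step 5: Good fits on trees that are not light.* It remains to consider the pairs $(T,f)$ for which $D(f)\le\Delta$ but $T$ is not light.

By (10) at scale $(\omega,1/3)$, at least $3.99q$ walls have a pinned node. At least $q/2$ walls have two. Hence $T$ has $i\ge4.49q$ splits, and
$$\Phi\ge\xi^{-0.99\cdot4.49q}.$$

Now use (10) at scale $(\rho,\sqrt\xi)$. The leaves whose values are within $\sqrt\xi$ of $\{0,1\}$ have at least $3.99q$ distinct pairwise lowest common ancestors, one for each resolved wall. So there are at least $3.99q$ such leaves. Given $T$, this has prior probability at most
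$$2^{i+1}(C\sqrt\xi)^{\lceil3.99q\rceil}\le C^i\xi^{1.995q}.$$

Combine this with (11) and Markov's inequality. For $q_0$ large, the prior mass of these pairs is at most
$$\xi^{6.44q}\sum_{i\ge4.49q}\Big(\frac{C\alpha}{\log^\beta k}\Big)^i\le\exp\big(-q\,[6.44\log N+4.49L_0-o(L)]\big)\le e^{-(4.29-o(1))qL}.$$

This set of pairs does not depend on the data. By (7) and Markov's inequality, its total weight is at most $e^{-4.26qL}$ with high probability. Adding the contributions from Steps 2 and 3 gives at most $e^{-4.25qL}$ for large $n$. ∎
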